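# ARBORESCENCE OPTIMIZATION PROBLEMS NOT SOLVABLE BY SMALL MONOTONE CIRCUITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edmonds' algorithm can find a minimum-cost arborescence with additions and comparisons alone, but it branches on the outcomes of the comparisons. We show that this branching cannot be replaced by a small number of monotone operations. Consider circuits whose gates are arbitrary nondecreasing functions of two arguments, such as min, max and $+$. On the complete digraph with $n$ non-root nodes, every such circuit that approximates the minimum cost within a factor $\rho$ has size $\exp(\Omega(\sqrt{n/\rho}/\ln^7 n))$, even if all costs are 0 or 1. Exact computation therefore needs size $\exp(n^{1/2-o(1)})$, whereas size $O(n^3)$ is known to suffice for undirected spanning trees. Circuits of polynomial size improve on the trivial approximation factor $n$ by at most a polylogarithmic factor. For the lexicographic arborescence problem with $d$ coordinates, the optimal size is $n^{\Theta(d)}$ when $d\le n^{1/2-\varepsilon}$ and $\varepsilon>0$ is fixed.

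**Key words.** Minimum Cost Arborescence, Lexicographically Optimal Arborescence, Ordered Semigroup, Pure Dynamic Programming, Monotone Real Circuit, Lower Bound.

## 1. Introduction.

The minimum-cost arborescence problem asks for a cheapest spanning tree directed away from a given root. The algorithm of Chu and Liu [5] and Edmonds [6] solves it by subtracting costs and contracting cycles. Georgiadis [9] showed that the subtractions are unnecessary: a version of the algorithm works for costs in any totally ordered commutative semigroup. That version still uses comparisons to decide which cycles to contract, and hence which sums to form next.

An algorithm that performs the same sequence of operations on every input is a circuit. Pure dynamic programs, such as the Bellman–Ford and Floyd–Warshall algorithms, are of this kind. Jerrum and Snir [12] proved that $(\min,+)$ circuits for the arborescence problem have size $2^{\Omega(n)}$. Hertrich and Stargalla [11] extended this bound to circuits that also multiply by positive constants, and gave a circuit of size $O(n2^n)$. Fomin, Grigoriev and Koshevoy [7] showed that size $O(n^3)$ suffices once subtraction is allowed. Thus the problem is easy with branching and without subtraction, and it is easy with subtraction and without branching.

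For undirected graphs one can dispense with both. Jukna and Seiwert [13] computed the minimum cost of a spanning tree by a $(\min,\max,+)$ circuit of size $O(n^3)$, although $(\min,+)$ circuits for that problem also have exponential size. Their construction does not cover directed graphs, and the bounds of [11], [12] do not apply to circuits containing both min and max.

In this paper we prove that no such construction exists for directed graphs, whatever monotone operations of two arguments are admitted. The main theorem concerns costs 0 and 1. It implies that, for fixed $\varepsilon>0$ and $kK\le n^{1-\varepsilon}$, distinguishing optimum at most $k$ from optimum at least $K>k$ requires size $n^{\Omega(k)}$. Exhaustive search achieves $n^{O(k)}$. The bounds stated in the abstract are consequences of the same theorem. To our knowledge, no superpolynomial lower bound was known for the arborescence problem even for $(\min,\max,+)$ circuits.

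The proof follows Razborov's approximation method [17], which Pudlák [16] and Haken and Cook [10] extended to real-valued gates. It uses the spread lemma [1], [8], [15] and a coupling argument of McDiarmid [14]. The closest earlier results are the monotone lower bounds for cliques of Cavalar, Kumar and Rossman [4] and of Błasiok and Meierhöfer [2], and the bound for matchings of Cavalar et al. [3]. The bound in [2] has the same shape as ours, and we share with [2], [3] the idea of comparing a structured random input with an independent one. Monotone real circuit bounds for the NP-hard directed Steiner tree problem appear in [18]. Our contribution is the encoding of set families as arborescence instances, together with the proof that a random union of a few stars contains a member of any given spread family of small packings with very high probability.

Section 2 fixes the terminology. Section 3 proves the lower bound and a complementary upper bound. Section 4 applies both to additive, lexicographic and general semigroup costs.

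## 2. Terminology and Definitions.

As in [9], costs belong to a set $V$ with a relation $\preceq$ and an operation $\oplus$ such that

1. any two elements are comparable under $\preceq$;
2. $\preceq$ is transitive;
3. $\oplus$ is commutative and associative;
4. $v_1\preceq v_2$ and $v_3\preceq v_4$ imply $v_1\oplus v_3\preceq v_2\oplus v_4$.

We identify $v$ and $v'$ when $v\preceq v'\preceq v$, so that $V$ is totally ordered, and we write $\prec$ for the strict order. The sum of $j$ copies of $v$ is denoted by $j\cdot v$.

Let $N=\{1,\dots,n\}$. Our graph has node set $N\cup\{r\}$ and contains all $n^2$ arcs $(u,v)$ with $v\in N$ and $u\ne v$. An *arborescence* is a spanning tree directed away from $r$. An *instance* $c$ assigns a cost $c_a\in V$ to each arc $a$. The sum of the costs in an arc set $F$ is $C(F)$, and $\mathrm{opt}(c)$ is the minimum of $C(T)$ over all arborescences $T$.

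A *monotone circuit* over $V$ is a sequence of *gates*. The first $n^2$ gates are the arc costs. Each later gate is either a constant or has the form $\varphi(\gamma_1,\gamma_2)$, where $\gamma_1,\gamma_2$ are earlier gates and $\varphi:V\times V\to V$ is nondecreasing in each argument. The function $\varphi$ may differ from gate to gate, and min, max and $\oplus$ are all permitted. The last gate is the output. The *size* is the number of gates.

Fix two costs $v_0\prec v_1$, called *cheap* and *dear*. An instance is *binary* if every arc is cheap or dear and all arcs leaving $r$ are dear. For a binary instance, let $\tau(c)$ be the least number of dear arcs in an arborescence. A circuit *separates $k$ from $K$* if its output on each binary instance with $\tau\le k$ is strictly smaller than its output on each binary instance with $\tau\ge K$.

A family $H$ of subsets of $N$ defines a binary instance $c^H$ as follows:

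$$(u,v)\text{ is dear in }c^H\iff u=r,\ \text{ or some }S\in H\text{ has }v\in S\text{ and }u\notin S. \tag{2.1}$$

Enlarging $H$ can only increase costs. A family of pairwise disjoint nonempty sets is a *packing*. An arborescence enters every set of a packing, and it uses different arcs for different sets. Hence

$$\tau(c^H)\ge |H|\qquad\text{if }H\text{ is a packing.} \tag{2.2}$$

For example, let $n=6$. The packing $\{\{1,2\},\{3,4\},\{5,6\}\}$ forces three dear arcs. The family $\{\{1,2\},\{1,3\},\{4,5\},\{4,6\}\}$ has more members, yet the arborescence

$$\{(r,1),(1,2),(1,3),(r,4),(4,5),(4,6)\}$$

has only two dear arcs. Here $(1,2)$ is cheap while $(2,1)$ is dear. Our construction depends on this asymmetry.

A distribution $\nu$ on subsets of a finite set is *$\theta$-spread* if

$$\Pr_{B\sim\nu}[B'\subseteq B]\le\theta^{|B'|}\qquad\text{for every set }B'.$$

A *$p$-random* subset contains each element independently with probability $p$. The lower bound uses one external result.

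**LEMMA 2.1** (spread lemma [8], [15]). *There is an absolute constant $C_0$ with the following property. Let $w\ge2$, let $\nu$ be a $\theta$-spread distribution on sets of at most $w$ elements, and let $C_0\theta\ln w\le p\le1$. Then a $p$-random subset of the ground set contains a member of the support of $\nu$ with probability at least $1/2$.*

This follows from the main theorem of [15], because an increasing family that supports a $\theta$-spread distribution has expectation threshold at most $\theta$.

## 3. Separation Problem and Circuit Size.

Our main result is the following.

**THEOREM 3.1.** *There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$. Let $k,K,s$ be integers with*

$$1\le k<K,\qquad s\ge\ln^2n,\qquad kKs^6\le n. \tag{3.1}$$

*Then every monotone circuit, over any $V$, that separates $k$ from $K$ has size at least*

$$\frac12\exp\left(\frac{k\ln^2s}{100\ln n}\right).$$

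Until the end of the proof we assume (3.1) and that $n$ is sufficiently large. Put

$$g=\left\lceil\frac{9\ln n}{\ln s}\right\rceil,\qquad \ell=\left\lfloor\frac{k}{5g}\right\rfloor .$$

Note that $g\le10\ln n/\ln s$. If $\ell=0$, the claimed bound is less than $\sqrt s$, and the $n^2$ input gates already exceed it. We therefore assume $\ell\ge1$. Then

$$\ell\ge \frac{k}{10g}\ge \frac{k\ln s}{100\ln n},$$

so it suffices to prove that the size is at least $s^\ell/2$.

Let $\Omega$ be the set of all $s$-element subsets of $N$. From now on, all families and packings are subsets of $\Omega$. Put

$$M=\binom ns,\qquad D=\binom{n-1}{s-1}=\frac{sM}{n},\qquad \theta=\frac{2Ks}{M}.$$

We construct two random families. The family $X$ has $K$ members and gives an expensive instance. The family $Y$ is typically much larger but gives a cheap instance. We shall see that a monotone function determined by small packings cannot rank $X$ above $Y$, and that a small circuit is well approximated by such a function.

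**The family $X$.** Let $X$ be a uniformly random packing of $K$ sets. By (2.2),

$$\tau(c^X)\ge K. \tag{3.2}$$

A uniform member of $\Omega$ meets a given set of at most $Ks$ nodes with probability at most $Ks^2/n\le1/2$. Hence, for a packing $A$ of $j\le K$ sets,

$$\Pr[A\subseteq X]=\prod_{i=0}^{j-1}\frac{K-i}{\binom{n-is}{s}}\le\left(\frac{2K}{M}\right)^{j}=\left(\frac\theta s\right)^{|A|}. \tag{3.3}$$

For every other family $A$ the probability is zero.

**The family $Y$.** Write $[k]=\{1,\dots,k\}$ and make the following choices independently.

- For each $i\in[k]$, choose a *center* $z_i\in N$ uniformly.
- For each $v\in N$, choose a *color* $\chi(v)\in[k]$ uniformly.
- *Mark* each pair $(i,S)\in[k]\times\Omega$ with probability $\pi=(n/k)\,k^{s-1}/D$.

Since $D\ge(n/s)^{s-1}$ and $s\ge3$, we have $\pi\le(n/k)(ks/n)^2\le1$.

The *star* $Y_i$ consists of the sets $S$ such that $(i,S)$ is marked, $z_i\in S$, and all nodes of $S\setminus\{z_i\}$ have color $i$. Let $Y=Y_1\cup\dots\cup Y_k$. For every $S$ and $i$,

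$$\Pr[S\in Y_i]=\pi\,\frac sn\,k^{-(s-1)}=\frac{n}{kM}. \tag{3.4}$$

Consider the arborescence that joins $r$ to every center and joins $z_{\chi(v)}$ to every node $v$ that is not a center. If such a node $v$ lies in a set $S\in Y$, then $S\in Y_{\chi(v)}$, and so $z_{\chi(v)}\in S$. By (2.1), the arc $(z_{\chi(v)},v)$ is cheap. Therefore

$$\tau(c^Y)\le k. \tag{3.5}$$

We first record a standard way of extracting a spread distribution from $X$.

**LEMMA 3.2.** *Let $\mathcal B$ be a set of packings with $\Pr[X\in\mathcal B]=\beta>0$, and choose $W(X)\subseteq X$ for each $X\in\mathcal B$. There is a packing $A$ with $s^{|A|}\le1/\beta$ such that the event $\{X\in\mathcal B,\ A\subseteq W(X)\}$ has positive probability and, conditioned on this event, $W(X)\setminus A$ is $\theta$-spread.*

*Proof.* Let $q(A)=\Pr[A\subseteq W(X)\mid X\in\mathcal B]$, and choose $A\subseteq\Omega$ to maximize $q(A)\theta^{-|A|}$. The empty family gives the value 1. By (3.3),

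$$\theta^{|A|}\le q(A)\le(\theta/s)^{|A|}/\beta .$$

Thus $s^{|A|}\le1/\beta$. Also $q(A)>0$, so $A$ is a packing. For $B\subseteq\Omega\setminus A$, maximality gives $q(A\cup B)/q(A)\le\theta^{|B|}$, which is the spread condition. $\square$

The stars $Y_i$ are dependent because each node has only one color. We compare them with independent stars. Give each node each color independently with probability $1/k$, so that a node may have any number of colors. Define $Y_i^*$ as $Y_i$ was defined, but using these colors. The families $Y_1^*,\dots,Y_k^*$ are independent and identically distributed.

Call a family $\Gamma$ *large* if $|\Gamma|\ge M/(Ks^2)$. A single star meets a large family with good probability.

**LEMMA 3.3.** *If $\Gamma$ is large, then $\Pr[Y_i^*\cap\Gamma=\emptyset]\le s^{-1/3}$.*

*Proof.* Start with $R=N$. As long as some node of $R$ belongs to fewer than $M/(2nKs^2)$ members of $\Gamma$ contained in $R$, delete that node from $R$. At most $M/(2Ks^2)$ members are lost in this process. The final set $R$ therefore satisfies

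$$\left(\frac{|R|}{n}\right)^s\ge\binom{|R|}{s}\Big/M\ge\frac1{2Ks^2}\ge\frac1n .$$

It follows that

$$\Pr[z_i\notin R]=1-\frac{|R|}n\le\ln\frac n{|R|}\le\frac{\ln n}{s}. \tag{3.6}$$

Now condition on $z_i=z\in R$, and let $\mathcal P=\{S\setminus\{z\}:z\in S\in\Gamma\}$. By the choice of $R$,

$$|\mathcal P|\ge \frac{M}{2nKs^2}=\frac{D}{2Ks^3}.$$

Let $\xi$ be the number of $P\in\mathcal P$ with $P\cup\{z\}\in Y_i^*$. Each $P$ is counted with probability $\mu=\pi k^{-(s-1)}=n/(kD)$. Two distinct sets $P,P'$ are both counted with probability $\mu^2k^{|P\cap P'|}$.

Fix $P$, and let $P'$ be uniform among all $D$ subsets of $N\setminus\{z\}$ of size $s-1$. Since $ks^2\le n$,

$$\mathbb E\,k^{|P\cap P'|}=\sum_{J\subseteq P}(k-1)^{|J|}\Pr[J\subseteq P']\le\left(1+\frac{ks}n\right)^{s-1}\le1+\frac{2ks^2}{n}.$$

The terms $k^{|P\cap P'|}-1$ are nonnegative, so we may bound the covariances by summing over all such $P'$. This gives

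$$\operatorname{Var}\xi\le\mathbb E\xi+\mu^2\,|\mathcal P|\,D\,\frac{2ks^2}{n}.$$

As $\mathbb E\xi=\mu|\mathcal P|$, Chebyshev's inequality and (3.1) yield

$$\Pr[\xi=0]\le\frac1{\mu|\mathcal P|}+\frac{D}{|\mathcal P|}\cdot\frac{2ks^2}n\le\frac{2kKs^3}n+\frac{4kKs^5}n\le\frac6s .$$

Together with (3.6), the failure probability is at most $(\ln n+6)/s$. This is at most $s^{-1/3}$, because $s\ge\ln^2n$. $\square$

The next lemma passes from one set to a whole packing, with a much smaller failure probability. It is the central step of the proof.

**LEMMA 3.4.** *Let $\nu$ be a $\theta$-spread distribution on packings of at most $2\ell$ sets, and let $I\subseteq[k]$ satisfy $|I|\ge k-\ell$. With probability at least $1-n^{-3\ell}$, the family $\bigcup_{i\in I}Y_i$ contains a member of the support of $\nu$.*

*Proof.* The proof has three steps.

*Step 1: it suffices to treat the stars $Y_i^*$.* We use McDiarmid's coupling [14]. Fix the centers and the marks. Change the nodes one at a time from having independent colors to having one uniform color.

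Success is witnessed by a packing $B$ in the support of $\nu$, together with an assignment of its sets to stars. Since $B$ is a packing, a witness requires at most one specified color of any node.

Let $v$ be the node being changed, and condition on the colors of all other nodes. Either success holds regardless of the colors of $v$, or there is a set $L\subseteq[k]$ such that success holds exactly when $v$ has a color in $L$. In the second case the probability changes from $1-(1-1/k)^{|L|}$ to $|L|/k$, which is at least as large. So none of the changes decreases the probability of success.

*Step 2: an auxiliary experiment.* Put $w=2\ell$. A sequence of families $(H_1,\dots,H_w)$ *captures* $\nu$ if there are a packing $B$ in the support of $\nu$ and an injection $\iota:B\to[w]$ such that $S\in H_{\iota(S)}$ for all $S\in B$.

Draw $B$ from $\nu$ and draw $\iota$ uniformly among the injections. The random set $\{(S,\iota(S)):S\in B\}\subseteq\Omega\times[w]$ contains any $t\le w$ given pairs with probability at most

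$$\theta^t\,\frac{(w-t)!}{w!}\le\left(\frac{e\theta}{w}\right)^t.$$

It is therefore $(e\theta/w)$-spread. Let

$$p=\frac{Ks^2}{8wM}=\frac{\theta s}{16w}.$$

We have $p\le1$. Since $s\ge\ln^2n$ and $w\le n$, we also have $p\ge C_0(e\theta/w)\ln w$. Let $U_1,\dots,U_w$ be independent $p$-random subsets of $\Omega$. By Lemma 2.1,

$$\Pr[(U_1,\dots,U_w)\text{ captures }\nu]\ge\frac12. \tag{3.7}$$

*Step 3: replacing the families $U_j$ by stars.* We have $|I|\ge k-\ell\ge4g\ell$. Choose $4\ell$ disjoint groups of $g$ indices from $I$. Call the union of the stars $Y_i^*$ in one group a *batch*. The batches are independent. By Lemma 3.3, a batch misses any given large family with probability at most $s^{-g/3}\le n^{-3}$.

We expose the batches in order and either accept or reject each one, stopping after $w$ acceptances. Suppose that $H_1,\dots,H_{j-1}$ have been accepted, and put

$$Q_{j-1}=\Pr_U[(H_1,\dots,H_{j-1},U_j,\dots,U_w)\text{ captures }\nu].$$

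Define a random family, depending only on $U_{j+1},\dots,U_w$, by

$$\Gamma=\{S\in\Omega:(H_1,\dots,H_{j-1},\{S\},U_{j+1},\dots,U_w)\text{ captures }\nu\}.$$

If the sequence captures $\nu$ with the empty family in position $j$, then $\Gamma=\Omega$. Otherwise it captures $\nu$ with $U_j$ in position $j$ only if $U_j$ meets $\Gamma$, because a witness uses at most one set from that position. If $\Gamma$ is not large, this has probability at most $pM/(Ks^2)=1/(8w)$. Consequently,

$$Q_{j-1}\le\Pr_U[\Gamma\text{ is large}]+\frac1{8w}. \tag{3.8}$$

For the next batch $Z$, let

$$\lambda(Z)=\Pr_U[\Gamma\text{ is large and }\Gamma\cap Z=\emptyset].$$

Accept $Z$ as $H_j$ if $\lambda(Z)\le1/(8w)$. In that case (3.8) gives

$$Q_j\ge\Pr_U[\Gamma\text{ is large}]-\lambda(Z)\ge Q_{j-1}-\frac1{4w}.$$

Conditioned on all earlier batches, $\mathbb E\lambda(Z)\le n^{-3}$. By Markov's inequality, $Z$ is rejected with conditional probability at most $8wn^{-3}$. This is at most $n^{-2}$, since $\ell\le k\le\sqrt n$.

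If $w$ batches are accepted, then $Q_w\ge1/4$ by (3.7). No randomness is left in $Q_w$, so $(H_1,\dots,H_w)$ captures $\nu$ and the stars contain the required packing. Otherwise at least $2\ell$ of the $4\ell$ batches are rejected. This has probability at most $2^{4\ell}n^{-4\ell}\le n^{-3\ell}$. $\square$

We now define the functions that will approximate the gates. A function $f$ from families to $V$ has *width at most $w$* if, for every family $H$,

$$f(H)=\max\{f(A):A\subseteq H,\ A\text{ a packing},\ |A|\le w\}.$$

Such a function is nondecreasing under inclusion. Conversely, assign an arbitrary value $a(A)$ to each packing of at most $w$ sets. Then $H\mapsto\max_{A\subseteq H}a(A)$ has width at most $w$. All these functions take finitely many values.

**LEMMA 3.5.** *For every $h$ of width at most $2\ell$ there is an $f$ of width at most $\ell$ such that*

$$\Pr[f(X)\prec h(X)]\le s^{-\ell},\qquad\Pr[f(Y)\succ h(Y)]\le s^{-\ell}.$$

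*Proof.* Let $A$ be a packing of at most $\ell$ sets. Call a value $v$ of $h$ *reachable from $A$* if there is a $\theta$-spread distribution on packings of at most $2\ell$ sets such that every $B$ in its support satisfies two conditions:

- no set of $B$ shares a node with a set of $A$;
- $h(A\cup B)\succeq v$.

The distribution concentrated on the empty packing shows that $h(A)$ is reachable. Let $a(A)$ be the largest reachable value, and let $\nu_A$ be a distribution witnessing it. Define $f(H)$ as the maximum of $a(A)$ over all packings $A\subseteq H$ of at most $\ell$ sets.

For the first inequality, let $\mathcal B$ be the set of outcomes $X$ with $f(X)\prec h(X)$, and suppose that its probability exceeds $s^{-\ell}$. For $X\in\mathcal B$, choose $W(X)\subseteq X$ with $|W(X)|\le2\ell$ and $h(W(X))=h(X)$. Apply Lemma 3.2. The resulting packing $A$ has fewer than $\ell$ sets.

Among the outcomes $X\in\mathcal B$ with $A\subseteq W(X)$, let $X_0$ minimize $h(X)$. The conditional distribution of $W(X)\setminus A$ shows that $h(X_0)$ is reachable from $A$. Since $A\subseteq X_0$, we obtain $f(X_0)\succeq a(A)\succeq h(X_0)$. This contradicts $X_0\in\mathcal B$.

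For the second inequality, suppose $f(Y)\succ h(Y)$. Then some packing $A\subseteq Y$ of at most $\ell$ sets has $a(A)\succ h(Y)$. As $h$ is nondecreasing, $Y$ contains no member of the support of $\nu_A$. Disjoint sets cannot belong to the same star. Hence there is an injection $\sigma:A\to[k]$ for which both of the following events occur:

- $E(A,\sigma)$: every $S\in A$ belongs to $Y_{\sigma(S)}$;
- $E'(A,\sigma)$: the family $\bigcup_{i\notin\sigma(A)}Y_i$ contains no member of the support of $\nu_A$.

The first event depends only on the centers and marks with indices in $\sigma(A)$ and on the colors of the nodes covered by $A$. The second depends only on the other centers and marks and on the colors of the other nodes. The two events are therefore independent.

The sets of $A$ are disjoint and $\sigma$ is injective, so (3.4) gives $\Pr[E(A,\sigma)]=(n/(kM))^{|A|}$. Lemma 3.4 gives $\Pr[E'(A,\sigma)]\le n^{-3\ell}$. There are at most $(kM)^j$ pairs $(A,\sigma)$ with $|A|=j$. Thus

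$$\Pr[f(Y)\succ h(Y)]\le n^{-3\ell}\sum_{j=0}^{\ell}n^j\le2n^{-2\ell}\le s^{-\ell}.\qquad\square$$

*Proof of Theorem 3.1.* Suppose that a circuit of size less than $s^\ell/2$ separates $k$ from $K$. Write $\gamma(H)$ for the value of gate $\gamma$ on the instance $c^H$. We assign to each gate a function $f_\gamma$ of width at most $\ell$.

Constants have width 0, and by (2.1) input gates have width at most 1. For these gates let $f_\gamma=\gamma$. For a gate $\gamma=\varphi(\gamma_1,\gamma_2)$, define

$$h_0(H)=\varphi(f_{\gamma_1}(H),f_{\gamma_2}(H)),$$

$$h(H)=\max\{h_0(A):A\subseteq H,\ A\text{ a packing},\ |A|\le2\ell\}.$$

The function $h_0$ is nondecreasing, so $h(H)\preceq h_0(H)$ for every $H$.

Equality holds when $H$ is a packing. Indeed, choose $A_1,A_2\subseteq H$, each of at most $\ell$ sets, with $f_{\gamma_i}(A_i)=f_{\gamma_i}(H)$. Then $A_1\cup A_2$ is a packing of at most $2\ell$ sets, and $h_0(A_1\cup A_2)=h_0(H)$.

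Let $f_\gamma$ be the function obtained from $h$ by Lemma 3.5. With probability greater than $1/2$, the first error event of that lemma occurs at no gate. In that case, induction along the circuit gives $f_\gamma(X)\succeq\gamma(X)$ for all $\gamma$. In the same way, with probability greater than $1/2$ we have $f_\gamma(Y)\preceq\gamma(Y)$ for all $\gamma$.

Let $f$ be the function assigned to the output gate. Let $v^*$ be the smallest output of the circuit on a binary instance with $\tau\ge K$. By (3.2), (3.5) and the separation property,

$$\Pr[f(X)\succeq v^*]>\frac12,\qquad\Pr[f(Y)\prec v^*]>\frac12. \tag{3.9}$$

Apply Lemma 3.2 to the outcomes $X$ with $f(X)\succeq v^*$, choosing $W(X)\subseteq X$ with $|W(X)|\le\ell$ and $f(W(X))=f(X)$. The resulting packing satisfies $s^{|A|}\le2$, so $A$ is empty. We thus have a $\theta$-spread distribution on packings $W$ of at most $\ell$ sets, all with $f(W)\succeq v^*$.

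By Lemma 3.4, $Y$ contains one of them with probability at least $1-n^{-3\ell}$, and then $f(Y)\succeq v^*$. This contradicts (3.9). $\square$

We complement Theorem 3.1 with a circuit based on exhaustive search. Let $F$ be a set of fewer than $n$ arcs that is contained in some arborescence. Put

$$b_F=\min_{T\supseteq F}\ \max_{a\in T\setminus F}c_a,$$

where $T$ ranges over arborescences. For $0\le k<n$, define

$$E_k(c)=\min_{|F|\le k}\ \big\{C(F)\oplus(n-|F|)\cdot b_F\big\}.$$

The minimum is over such sets $F$, and the term $C(F)$ is omitted when $F$ is empty.

**THEOREM 3.6.** *Over any $V$, the function $E_k$ has a $(\min,\max,\oplus)$ circuit of size $O(n^{2k+3})$. For every arborescence $T$ and every $F\subseteq T$ with $|F|\le k$,*

$$\mathrm{opt}(c)\preceq E_k(c)\preceq C(F)\oplus(n-|F|)\cdot\max_{a\in T\setminus F}c_a. \tag{3.10}$$

*Proof.* By Property 4, an arborescence attaining $b_F$ costs at most $C(F)\oplus(n-|F|)\cdot b_F$. This proves the first inequality. The second follows from the definitions.

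To compute $b_F$, delete all arcs outside $F$ that enter the head of an arc of $F$. The arborescences of the remaining graph are exactly those containing $F$. Give the arcs of $F$ the formal cost $-\infty$ and the deleted arcs the formal cost $+\infty$.

A digraph has an arborescence exactly when all its nodes are reachable from $r$. Hence $b_F$ is the maximum, over $v\in N$, of the min-max distance from $r$ to $v$. The Floyd–Warshall recursion computes it with $O(n^3)$ min and max gates. The formal costs do not depend on the input, so they can be eliminated when the circuit is built. There are at most $2n^{2k}$ sets $F$. $\square$

## 4. Applications.

We begin with the nonnegative reals under ordinary addition. Taking $v_0=0$ and $v_1=1$, we have $\mathrm{opt}(c)=\tau(c)$ for binary instances. Say that a circuit *approximates within $\rho\ge1$* on a class of instances if its output always lies between $\mathrm{opt}(c)$ and $\rho\,\mathrm{opt}(c)$.

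**COROLLARY 4.1** (additive costs). *There is an absolute constant $\kappa>0$ such that, for all sufficiently large $n$ and all $\rho\ge1$, every monotone circuit that approximates within $\rho$ on instances with costs 0 and 1 has size at least*

$$\exp\left(\kappa\,\frac{\sqrt{n/\rho}}{\ln^7n}\right).$$

*Conversely, a $(\min,\max,+)$ circuit of size $O(n^{2n/\rho+3})$ approximates within $\rho$ on all nonnegative instances.*

*Proof.* Put

$$s=\lceil\ln^2n\rceil,\qquad k=\left\lfloor\sqrt{n/(2\rho s^6)}\right\rfloor,\qquad K=\lfloor\rho k\rfloor+1.$$

If $k=0$, the lower bound is trivial. Otherwise $k<K\le2\rho k$, so (3.1) holds. The circuit separates $k$ from $K$ because $\rho k<K$. Since $k=\Omega(\sqrt{n/\rho}/\ln^6n)$, Theorem 3.1 gives the bound.

For the converse, take $k=\lceil n/\rho\rceil-1$. Let $F$ consist of the $k$ most expensive arcs of an optimal arborescence, and let $x$ be the cost of the next most expensive arc. Then $C(F)+x\le\mathrm{opt}(c)$ and $(k+1)x\le\mathrm{opt}(c)$. By (3.10),

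$$E_k(c)\le C(F)+x+(n-k-1)x\le\frac{n}{k+1}\,\mathrm{opt}(c)\le\rho\,\mathrm{opt}(c).\qquad\square$$

Taking $\rho=1$ shows that the $O(n^3)$ circuit of [13] has no directed counterpart. At the other extreme, $E_0$ is $n$ times the bottleneck value and approximates within $n$. Corollary 4.1 shows that a monotone circuit of polynomial size cannot achieve a factor better than $\Omega(n/\ln^{16}n)$. These statements also cover networks with nonnegative weights and nondecreasing activation functions, when size is measured by the number of connections.

The next consequence identifies the exponent, up to a constant factor, when the optimum is small.

**COROLLARY 4.2** (small optima). *Fix $0<\varepsilon<1$ and let $n$ be sufficiently large. If $1\le k<K$ and $kK\le n^{1-\varepsilon}$, then every monotone circuit separating $k$ from $K$ has size at least $\frac12n^{\varepsilon^2k/4900}$. For the real costs 0 and 1, size $O(n^{2k+3})$ suffices.*

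*Proof.* Apply Theorem 3.1 with $s=\lfloor n^{\varepsilon/6}\rfloor$, for which $\ln s\ge(\varepsilon/7)\ln n$.

For the upper bound, use (3.10) with $F$ equal to the set of dear arcs of an optimal arborescence. It gives $E_k(c)=\tau(c)$ when $\tau(c)\le k$. When $\tau(c)\ge K$, we have $E_k(c)\ge K$. $\square$

Consider next the lexicographic problem of [9]. Its costs are real vectors with $d$ nonincreasing coordinates, ordered lexicographically. The sum of two vectors retains the $d$ largest of their $2d$ coordinates. The case $d=1$ is the bottleneck problem. The algorithm of [9] takes time polynomial in $n$ and $d$, whereas for monotone circuits $d$ enters the exponent.

**COROLLARY 4.3** (lexicographic costs). *Fix $0<\varepsilon<1/2$. For $1\le d\le n^{1/2-\varepsilon}$ and sufficiently large $n$, the least size of a monotone circuit computing the lexicographic optimum is $n^{\Theta(d)}$. The constant in the lower bound depends only on $\varepsilon$.*

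*Proof.* For the lower bound we may assume $d\ge2$. Take $v_0=(0,\dots,0)$ and $v_1=(1,0,\dots,0)$. The optimum of a binary instance consists of $\min\{\tau(c),d\}$ ones followed by zeros. A circuit computing it separates $d-1$ from $d$, so Corollary 4.2 applies with $2\varepsilon$ in place of $\varepsilon$.

For the upper bound, let $T$ be optimal. Choose a set $F\subseteq T$ of at most $d$ arcs that supplies the $d$ largest coordinates occurring on $T$. Then $C(F)=C(T)$. No coordinate of an arc in $T\setminus F$ exceeds the last coordinate of $C(F)$, so adding copies of the cost of such an arc leaves $C(F)$ unchanged. By (3.10), $E_d(c)=\mathrm{opt}(c)$. $\square$

Finally, for a fixed finite set of nonnegative costs, the two theorems determine exactly when circuits of polynomial size exist.

**COROLLARY 4.4** (finitely many costs). *Suppose that the least element $0$ of $V$ is neutral for $\oplus$. Fix a finite set $\Lambda\subseteq V$ containing $0$, and consider instances with costs in $\Lambda$.*

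*(a) If every element of $\Lambda$ has finitely many distinct multiples, then $\mathrm{opt}$ has $(\min,\max,\oplus)$ circuits of size polynomial in $n$.*

*(b) Otherwise, every monotone circuit computing $\mathrm{opt}$ has size $\exp(\Omega(\sqrt n/\ln^7n))$.*

*Proof.* In case (a), sums of elements of $\Lambda$ take only finitely many values, say $m$. Assume $n>m$. List the costs of an optimal arborescence as $x_1\succeq\dots\succeq x_n$, and let $y_j$ be the sum of the first $j$, with $y_0=0$.

The sequence $y_j$ is nondecreasing, so $y_j=y_{j+1}=y_j\oplus x_{j+1}$ for some $j<m$. Repeating this equality gives

$$y_j\oplus(n-j)\cdot x_{j+1}=y_j\preceq\mathrm{opt}(c).$$

By (3.10), $E_m(c)=\mathrm{opt}(c)$.

In case (b), let $v_1\in\Lambda$ have infinitely many distinct multiples. The multiples are nondecreasing, and equality of two consecutive ones would force all later ones to be equal. They are therefore strictly increasing. With $v_0=0$, a circuit computing $\mathrm{opt}$ separates $k$ from $k+1$ for every $k$. Apply Theorem 3.1 with the parameters used in Corollary 4.1 for $\rho=1$. $\square$

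We have not determined the exact complexity for additive costs. The logarithm of the least size of a monotone circuit is at least $n^{1/2-o(1)}$ by Corollary 4.1 and at most $O(n)$ by [11]. Closing this gap remains open.

## REFERENCES

[1] R. Alweiss, S. Lovett, K. Wu and J. Zhang, "Improved bounds for the sunflower lemma", *Annals of Mathematics*, 194 (2021), 795–815.

[2] J. Błasiok and L. Meierhöfer, "Hardness of clique approximation for monotone circuits", *Proc. 40th Computational Complexity Conference*, 2025; arXiv:2501.09545.

[3] B. Cavalar, M. Göös, A. Riazanov, A. Sofronova and D. Sokolov, "Monotone circuit complexity of matching", arXiv:2507.16105, 2025.

[4] B. Cavalar, M. Kumar and B. Rossman, "Monotone circuit lower bounds from robust sunflowers", *Proc. LATIN 2020*, LNCS 12118, 311–322.

[5] Y. J. Chu and T. H. Liu, "On the shortest arborescence of a directed graph", *Scientia Sinica*, 14 (1965), 1396–1400.

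[6] J. Edmonds, "Optimum branchings", *J. Research of the National Bureau of Standards*, 71B (1967), 233–240.

[7] S. Fomin, D. Grigoriev and G. Koshevoy, "Subtraction-free complexity, cluster transformations, and spanning trees", *Foundations of Computational Mathematics*, 16 (2016), 1–31.

[8] K. Frankston, J. Kahn, B. Narayanan and J. Park, "Thresholds versus fractional expectation-thresholds", *Annals of Mathematics*, 194 (2021), 475–495.

[9] L. Georgiadis, "Arborescence optimization problems solvable by Edmonds' algorithm", *Theoretical Computer Science*, 301 (2003), 427–437.

[10] A. Haken and S. A. Cook, "An exponential lower bound for the size of monotone real circuits", *J. Computer and System Sciences*, 58 (1999), 326–335.

[11] C. Hertrich and M. Stargalla, "Tropical circuits with scalar multiplication gates", arXiv:2607.11540, 2026.

[12] M. Jerrum and M. Snir, "Some exact complexity results for straight-line computations over semirings", *J. ACM*, 29 (1982), 874–897.

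[13] S. Jukna and H. Seiwert, "Sorting can exponentially speed up pure dynamic programming", *Information Processing Letters*, 2020; arXiv:2012.12838.

[14] C. McDiarmid, "Clutter percolation and random graphs", *Mathematical Programming Study*, 13 (1980), 17–25.

[15] J. Park and H. T. Pham, "A proof of the Kahn–Kalai conjecture", *J. American Mathematical Society*, 37 (2024), 235–243.

[16] P. Pudlák, "Lower bounds for resolution and cutting plane proofs and monotone computations", *J. Symbolic Logic*, 62 (1997), 981–998.

[17] A. A. Razborov, "Lower bounds on the monotone complexity of some Boolean functions", *Doklady Akademii Nauk SSSR*, 281 (1985), 798–801.

[18] "Tight approximation bounds for group Steiner tree and directed Steiner tree", preprint, arXiv:2612.22610, 2026.
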